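# Distributionally Robust Policy Learning under Gradual Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods for robust policy learning under concept drift protect against one change, of KL size $\delta$, in the conditional law of the reward. A deployed policy may face such a change in every period. We ask what can be guaranteed and learned over $T$ periods, a problem that no retuning of the one-period radius solves. We first show that the time needed to drift between two laws is their Hellinger angle divided by $\sqrt{\delta/2}$, up to a logarithmic term with sharp constant $1/6$ and a necessary $\log^*$ term. We then construct a doubly robust learner for the exact $T$-period objective. Its score nests $T$ exponentials, yet has variance at most $6$ for every $T$ once the reward zero has probability at least $\delta$. With nuisance rates slower than root-$n$, its regret is of order $\kappa(\Pi)n^{-1/2}$ uniformly in $\delta$ and $T$, where $\kappa(\Pi)$ is the entropy integral of the policy class. A lower bound matches the dependence of the leading constant on the drift. If zero rewards can be arbitrarily rare, the sample complexity is at least a tower of exponentials of height proportional to $T$.

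| | Shift | Periods | Upper bound | Lower bound |
|---|---|---|---|---|
| Si et al. (2023); Kallus et al. (2022) | Joint | 1 | — | — |
| Wang et al. (2025) | Concept | 1 | $C_0\,\kappa(\Pi)/\sqrt n$ | $\sqrt{\mathrm{Ndim}(\Pi)/(n\varepsilon)}$ |
| This work | Concept | $T$ | $\Sigma\,\kappa(\Pi)/\sqrt{n\varepsilon}$ | $\Sigma\sqrt{\mathrm{Ndim}(\Pi)/(n\varepsilon)}$ |

*Table 1. Large-sample regret for a fixed number of actions and overlap $\varepsilon$, under each paper's assumptions. The constant $C_0$ depends on assumed bounds for the dual variables, and $\Sigma$ is defined in (3). Joint-shift bounds concern a different objective and are omitted.*

## 1 Introduction

Policies learned from historical data are often used for a long time. A treatment guideline or a recommendation rule may stay in place for years while the response of each patient or customer slowly changes. Such a change in the reward law given the covariates is called *concept drift*.

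Wang et al. (2025) showed how to learn a policy that is robust to one such change. At each covariate value, an adversary moves the conditional reward law by at most $\delta$ in KL divergence. This describes a sudden shock. To describe gradual change, one would let the adversary make the same move in each of $T$ periods.

If the move were measured by a metric, a ball of radius $T\delta$ would cover the result. KL divergence has no triangle inequality, and repeated moves compound. An outcome of tiny probability $p$ can reach probability about $\delta/\log(1/p)$ in one period, and about $\delta/\log\log(1/p)$ in two. This leads to our question: *what does repeated concept drift do to the value of a policy, and does learning a robust policy become harder as the horizon grows?*

### 1.1 Our Contributions

**Speed of Drift.** We give sharp, dimension-free bounds on the number of periods needed to drift from one law to another (Theorem 3.1). They show that gradual KL drift approximately fills a Hellinger ball. A one-period robust policy can have constant regret under gradual drift, however its radius is chosen.

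**Policy Evaluation.** We derive an exact dual score for the $T$-period value. We bound its variance and its second-order bias uniformly in $T$ and $\delta$ (Theorems 3.4 and 3.5).

**Policy Learning.** We prove horizon-free root-$n$ regret for general covariates, and a lower bound with the same leading constant (Theorems 4.1 and 4.3). The difficulty is governed by how rare the worst reward is. Without control of this rarity, learning requires a tower of samples.

### 1.2 Related Works

**Robust Policy Learning.** Si et al. (2023) and Kallus et al. (2022) study joint shifts, and Mu et al. (2022) separate the sources of shift for finite contexts. More recently, Mandal (2026) obtains fast rates under a margin condition, and Luong et al. (2026) treat factored optimal-transport balls. Like Wang et al. (2025), these works model a single shift. Our learner follows the cross-fitted template of Athey and Wager (2021) and Wang et al. (2025), including the latter's device of solving the dual separately for each action. Debiasing a conditional dual goes back at least to Jin et al. (2022).

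**Distributionally Robust Optimization.** One-period duality is classical (Ben-Tal et al., 2013; Hu and Hong, 2013). Duchi and Namkoong (2021) use rare outcomes to prove slow rates for one divergence ball, and our tower bound iterates that idea. Per-period drift budgets appear in learning theory (Bartlett, 1992), in Wasserstein robust optimization (Keehan et al., 2025), and in online learning with KL drift (Raj, 2025).

**Information Geometry.** It is well known that many small KL steps measure Fisher–Rao length (Nulton et al., 1985; Crooks, 2007). Sharon and Kuhnle (2026) count natural gradient steps under a KL cap. The leading term of Theorem 3.1 is therefore expected. To our knowledge, its sharp corrections and the statistical theory of the $T$-period problem are new.

## 2 Preliminaries

We observe $n$ i.i.d. triples $(X_i,A_i,Y_i)$, with covariates $X_i\in\mathcal X$, actions $A_i\in[M]$ and rewards $Y_i=Y_i(A_i)$. The propensity $\pi_0(a\mid x)$ is unknown. Let $P_{x,a}$ be the law of $Y(a)$ given $X=x$, with distribution function $F_{x,a}$.

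**Assumption 2.1.** The potential outcomes lie in $[0,1]$ and are independent of $A$ given $X$. Moreover, $\pi_0\ge\varepsilon$ for some $\varepsilon\in(0,1/M]$.

Throughout, $\delta\in(0,1]$ and
$$u:=\sqrt{\delta/2}.$$
The letters $c,C$ denote positive universal constants. We write $\log^*z$ for the number of times the logarithm must be applied to $z$ to reach a value at most $1$, with $\log^*\infty=\infty$.

### 2.1 The Multi-period Formulation

A *$\delta$-chain* from $P$ is a sequence of laws $Q_0=P,Q_1,\dots,Q_T$ with $D_{\rm KL}(Q_t\|Q_{t-1})\le\delta$ for every $t$. For a law $P$ on $[0,1]$ and a policy $\pi:\mathcal X\to[M]$, define
$$\rho_T(P)=\inf_{\delta\text{-chains from }P}\mathbb E_{Q_T}[Y],\qquad \mathcal V_{\delta,T}(\pi)=\mathbb E\big[\rho_T(P_{X,\pi(X)})\big].\tag{1}$$
A chain may stand still, so $\mathcal V_{\delta,T}(\pi)$ is the mean reward guaranteed in every period up to $T$.

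Letting the whole vector of potential outcomes drift gives the same value. Data processing gives one inequality, and likelihood ratios depending only on $Y(\pi(x))$ give the other. Thus $T=1$ is the objective of Wang et al. (2025). Given a policy class $\Pi$, the regret is
$$\mathcal R(\hat\pi)=\sup_{\pi\in\Pi}\mathcal V_{\delta,T}(\pi)-\mathcal V_{\delta,T}(\hat\pi).$$

We say that a law $P$ has *floor $p$* if $P\{0\}\ge p$.

**Assumption 2.2.** Every $P_{x,a}$ has floor $p$, for a known $p>0$.

This is natural for binary outcomes and revenues. Other rewards can be replaced by $(Y-\gamma)_+$, which changes every value by at most $\gamma$ and has floor $\inf_{x,a}F_{x,a}(\gamma)$. Theorem 4.3(b) shows the cost of dropping the assumption.

### 2.2 Strong Duality

For $v\in\mathbb R$ and $\alpha_1,\dots,\alpha_T>0$, define functions of $y\in[0,1]$ backwards in time:
$$Z_T=v-y,\qquad L_t=\exp(\delta+Z_t/\alpha_t),\qquad Z_{t-1}=\alpha_t(L_t-1).\tag{2}$$
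We call $\psi=v-Z_0$ a *score*, and we also count the zero function as a score. For $T=1$, $-\psi$ is the dual loss of Wang et al. (2025) with $\eta=-v-\alpha_1(1+\delta)$.

**Lemma 2.3 (Strong duality).**

1. Every score $\psi$ and every law $P$ satisfy $\mathbb E_P\psi\le\rho_T(P)$.
2. Suppose $P\{0\}>0$ and $v:=\rho_T(P)>0$. There are $\alpha_1,\dots,\alpha_T>0$ such that $dQ_t=L_t\,dQ_{t-1}$ defines an optimal chain, with $D_{\rm KL}(Q_t\|Q_{t-1})=\delta$ for $1\le t\le T$ and $\mathbb E_{Q_t}Z_t=0$ for $0\le t\le T$.

We write $\psi_P$ for the score in part 2, and set $\psi_P=0$ if $\rho_T(P)=0$. In both cases $\mathbb E_P\psi_P=\rho_T(P)$. All proofs are in the appendices.

## 3 The Policy Value under Gradual Drift

### 3.1 The Speed of Drift

The Hellinger angle between two laws is $\angle(P,Q)=\arccos\int\sqrt{dP\,dQ}$. Let $T_\delta(P,Q)$ be the least number of steps in a $\delta$-chain from $P$ to $Q$.

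**Theorem 3.1 (Drift time).** Let $P,Q$ be laws on any measurable space, and let $N=\angle(P,Q)/u$. Then
$$T_\delta(P,Q)\ge N-\tfrac16\log^+N-C.$$
If $dQ/dP\le\Lambda$, then
$$T_\delta(P,Q)\le N+\tfrac16\log^+N+\log^*\Lambda+C.$$
Two-point laws attain the first bound up to an additive universal constant for arbitrarily large $N$. They attain the second in the same sense for arbitrarily large $N$ and $\Lambda\ge N^4$.

Define the Hellinger-robust mean $H_\tau(P)=\inf\{\mathbb E_QY:Q\ll P,\ \angle(P,Q)\le\tau\}$.

**Corollary 3.2.** If $P$ has floor $p>0$, then
$$|\rho_T(P)-H_{Tu}(P)|\le u\big(\tfrac16\log T+\log^*(1/p)+C\big).$$

The cumulative size of the drift is therefore $Tu$, and the natural horizon is $T\asymp\delta^{-1/2}$. Let $B_q$ be the law with mass $q$ at $0$ and $1-q$ at $1$. Then $H_\tau(B_q)=\cos^2(\arcsin\sqrt q+\tau)$ as long as this angle is at most $\pi/2$.

**Remark 3.3 (No one-period radius suffices).** Let $\delta\to0$ with $Tu\to\pi/6$. Take two equally likely contexts and allow all policies. Action 1 has law $B_{1/4}$ in the first context and $B_\delta$ in the second. By Corollary 3.2, its values tend to $1/4$ and $3/4$. Action 2 pays the constants $1/8$ and $7/8$.

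A one-period radius of at least $\log4$ values $B_{1/4}$ at zero, and so errs in the first context. A smaller radius values $B_\delta$ at no less than $1-\log8/\log(1/\delta)$, and so errs in the second. Every radius thus incurs regret at least $1/16-o(1)$, even with infinite data.

### 3.2 Stability of the Score

We now return to the exact objective (1). Although (2) nests $T$ exponentials, the size of the optimal score is controlled by a scalar recursion. Let
$$G(q)=\max\{q':D_{\rm KL}(B_{q'}\|B_q)\le\delta\},\qquad R(z)=\frac{(z-1)^2}{z\log^2z},\quad R(1)=1.$$
Writing $G^t$ for the $t$-fold iterate, define
$$K=\prod_{t=1}^TR\Big(\frac{G^t(p)}{G^{t-1}(p)}\Big),\qquad \Sigma^2=1+\min(1,T^2\delta)\,K.\tag{3}$$

**Theorem 3.4 (Horizon-free variance).** If $P$ has floor $p>0$, then
$$\mathrm{Var}_P(\psi_P)\le\min(1+K,\ C\Sigma^2),\qquad K\le\max(2,\,5\delta/p).$$
In particular, the variance is at most $6$ for every $T$ when $p\ge\delta$.

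The proof shows that the second moment of the positive part of $Z_t$ is nearly conserved along the worst-case chain. The factors lost in successive periods are then compared with those of a two-point law.

A score computed from the wrong law has only second-order bias, again uniformly in the horizon.

**Theorem 3.5 (Horizon-free orthogonality).** Let $P,\hat P$ have floor $p>0$ and distribution functions $F,\hat F$. Suppose $\rho_T(P)\ge v_0>0$. Then
$$0\le\rho_T(P)-\mathbb E_P\psi_{\hat P}\le C_1\|\hat F-F\|_\infty^2,\qquad |\rho_T(\hat P)-\rho_T(P)|\le C_1\|\hat F-F\|_\infty,$$
where $C_1$ depends only on $p$ and $v_0$.

## 4 Policy Learning under Gradual Drift

### 4.1 The Learning Algorithm

**Algorithm 1.**

1. Split the data into two equal folds. For each fold, estimate $F_{x,a}$ and $\pi_0$ on the other fold. Replace $\hat F_{x,a}$ by $\max(\hat F_{x,a},p)$ on $[0,1]$, and clip $\hat\pi_0$ to $[\varepsilon,1]$.
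2. For each $i$ and $a$, compute the value $\hat v_{i,a}$ and the score $\hat\psi_{i,a}$ of the estimated law $\hat P_{X_i,a}$. Set
$$\hat\Gamma_i(a)=\hat v_{i,a}+\frac{\mathbb 1\{A_i=a\}}{\hat\pi_0(a\mid X_i)}\big(\hat\psi_{i,a}(Y_i)-\hat v_{i,a}\big).$$
3. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\sum_i\hat\Gamma_i(\pi(X_i))$.

Each score is obtained by a concave maximization in $2T$ variables (Appendix B.1). The nuisance fits do not involve $\delta$ or $T$. We measure their errors on a fresh covariate by
$$e_F^2=\max\mathbb E\|\hat F_{X,a}-F_{X,a}\|_\infty^2,\qquad e_\pi^2=\max\mathbb E\big(\hat\pi_0(a\mid X)-\pi_0(a\mid X)\big)^2,$$
where the maxima run over actions and folds.

### 4.2 Regret Upper Bound

Let $N_H(s,\Pi)$ be the largest $s$-covering number of $\Pi$ in normalized Hamming distance over finite sequences of contexts. The entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(s^2,\Pi)}\,ds$.

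**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold, and $\rho_T(P_{x,a})\ge v_0>0$ for all $x,a$. For every even $n$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal R(\hat\pi)\le C\big(1+\kappa(\Pi)\big)\sqrt{\frac{M\Sigma^2/\varepsilon+C_2(e_F+e_\pi)}{n}}+C_2\,e_F(e_F+e_\pi),$$
where $C_2$ depends only on $p,v_0,\varepsilon$ and $M$.

Suppose $e_F=o(n^{-1/4})$, $e_\pi=o(1)$ and $e_Fe_\pi=o(n^{-1/2})$. The bound is then $C\Sigma(1+\kappa(\Pi))\sqrt{M/(n\varepsilon)}$ beyond a sample size that depends on neither $\delta$ nor $T$.

For finite contexts, we can dispense with $v_0$ and with nuisance rates. Consider the *plug-in learner at level $\bar p$*. It maximizes (1) using the empirical law of $X$ and the empirical distribution functions $\hat F_{x,a}$, each replaced by $\max(\hat F_{x,a},\bar p)$. An empty cell receives an arbitrary $\hat F_{x,a}$.

**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold and $\mathcal X$ is finite. For every $n$, the plug-in learner at level $p$ satisfies
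$$\mathbb E\,\mathcal R(\hat\pi)\le C\Sigma\sqrt{\frac{M|\mathcal X|\log(2/p)}{n\varepsilon}}.$$
If $p<\delta$, the plug-in learner at level $\delta$ satisfies
$$\mathbb E\,\mathcal R(\hat\pi)\le C\sqrt{\frac{M|\mathcal X|\log(2/\delta)}{n\varepsilon}}+u\big(\log^*(\delta/p)+C\big).$$

The second learner does not need to know $p$, and pays only an iterated logarithm for it.

### 4.3 Regret Lower Bound

The Natarajan dimension $\mathrm{Ndim}(\Pi)$ is the largest $D$ for which there are contexts $x_1,\dots,x_D$ and actions $a_j\ne a_j'$ such that $\Pi$ realizes all $2^D$ choices between $a_j$ and $a_j'$. We assume $1\le\mathrm{Ndim}(\Pi)<\infty$.

Let $\mathfrak M_n$ be the minimax expected regret over distributions that satisfy Assumption 2.1, have $X$ supported on at most $\mathrm{Ndim}(\Pi)$ points, and have conditional laws with floor $p$ and $\rho_T(P_{x,a})\ge1/2$.

**Theorem 4.3.** Let $Tu\le1/5$ and $0\le p\le1/4$.

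(a) If $p>0$ and $T\ge2\log^*(\delta/p)+C$, then
$$\liminf_{n\to\infty}\sqrt n\,\mathfrak M_n\ge c\,\Sigma\sqrt{\mathrm{Ndim}(\Pi)/\varepsilon}.$$

(b) For every $n$,
$$\mathfrak M_n\ge c\,\delta\,\big(T-\log^*n-C\big)_+\big(\min\{T,\log^*(\delta/p)\}-\log^*n-C\big)_+.$$

**Remark 4.4 (Optimality).** On this class, empirical estimators have $e_F,e_\pi=O(n^{-1/2})$ uniformly, so Theorems 4.1 and 4.3(a) apply to the same distributions. If $\Pi$ contains all policies on a finite $\mathcal X$, then $\kappa(\Pi)\le\sqrt{|\mathcal X|\log M}$. In the range of part (a), the large-sample minimax regret is therefore $\Sigma\sqrt{|\mathcal X|/(n\varepsilon)}$, up to factors depending only on $M$.

**Remark 4.5 (A tower of samples).** Take $T=\lfloor1/(5u)\rfloor\ge1$. For $p=0$, part (b) gives constant regret unless $\log^*n\ge T/2-C$, that is, unless $n$ exceeds a tower of exponentials of height about $T/2$. When $2\log^*n+C\le\log^*(\delta/p)\le T$, it gives regret of order $u\log^*(\delta/p)$. This matches the last term of Theorem 4.2.

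## 5 Discussion

A shock and a gradual drift call for different uncertainty sets, even when both are specified by KL divergence. Gradual drift leads to a Hellinger ball whose angle grows linearly with the horizon. When the worst reward is not too rare, a longer horizon costs at most a constant factor in the regret bound.

The constant $\Sigma$ is shown to be sharp only in the range of Theorem 4.3(a), and we have not optimized $C_1$, $C_2$ or the dependence on $M$. Algorithm 1 estimates conditional distribution functions, which asks more of the nuisance learner than the two dual functions of Wang et al. (2025). Policies that are retrained during deployment are a natural next problem.

## Appendix A. Notation

Constants in $O(\cdot)$ are universal. Let $f(z)=z\log z-z+1$, so that $D_{\rm KL}(Q\|P)=\mathbb E_Pf(dQ/dP)$. The ratio $f(z)/(z-1)^2$ is decreasing and at most $1$.

For $z\ge-1$, write $f((1+z)^2)=z^2h(z)$. The left side has derivative $4(1+z)\log(1+z)$, so Taylor's formula gives
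$$h(z)=2+4\int_0^1(1-s)\log(1+sz)\,ds.$$
Thus $h$ is increasing, $h(-1)=1$, $h(0)=2$, and
$$2+\tfrac23z-\tfrac13z^2\le h(z)\le2+\tfrac23z.\tag{4}$$
For $z\ge0$, this follows from $s-s^2/2\le\log(1+s)\le s$. For $z<0$, the ratio $(2+\frac23z-h(z))/z^2$ is a power series in $|z|$ with positive coefficients, and equals $1/3$ at $z=-1$.

Finally, $R(e^\lambda)=\big(\sinh(\lambda/2)/(\lambda/2)\big)^2$. Hence $\lambda\mapsto\log R(e^\lambda)$ is convex and increasing on $[0,\infty)$, and is at most $\min(\lambda,\lambda^2/12)$.

## Appendix B. Deferred Proofs of the Main Results

We use three lemmas, proved in Appendix C. A *schedule* is a nondecreasing sequence of positive numbers whose steps $\Delta=r_t-r_{t-1}$ satisfy
$$r_{t-1}^2f(r_t^2/r_{t-1}^2)=\Delta^2h(\Delta/r_{t-1})\le2.$$

**Lemma B.1.** Every step of a schedule has length at most $1$. From $r\ge1/2$, a step of length $3/4$ is allowed. For $r_0\le1\le N$, the least number of steps from $r_0$ to $N$ is
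$$N+\tfrac16\log N+\log^*(1/r_0)+O(1).$$

**Lemma B.2.** Let $Q\ll P$ and $\theta=\angle(P,Q)>0$. For $0\le\phi\le\theta$, put
$$w=\frac{\sqrt{dQ/dP}-\cos\theta}{\sin\theta},\qquad dP_\phi=(\cos\phi+w\sin\phi)^2\,dP.$$
Then $P_0=P$, $P_\theta=Q$ and $\angle(P_\phi,P_{\phi'})=|\phi-\phi'|$. Suppose $w\le\cot\omega$ for some $\omega\in(0,\pi/2)$. For any schedule with $r_0=\omega/u$, the laws $P_{\min(ur_t-\omega,\,\theta)}$ form a $\delta$-chain.

**Lemma B.3.** The map $G$ is concave and nondecreasing, with $G(0)=0$ and $\sqrt{G(q)}\le\sqrt q+u$. Also $\rho_T(B_q)=1-G^T(q)$.

Let $\Theta_t(q)=u^{-1}\arcsin\sqrt{G^t(q)}$, and let $k(q)$ be the first $t$ with $\Theta_t(q)\ge1$. Then $k(q)=\log^*(\delta/q)+O(1)$. Moreover, $\Theta_{t+1}(q)\ge\Theta_t(q)+3/4$ whenever $t\ge k(q)$ and $G^{t+1}(q)<1$.

### B.1 Proof of Lemma 2.3

Along any $\delta$-chain, the Donsker–Varadhan inequality and $\log z\le z-1$ give
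$$\mathbb E_{Q_t}Z_t\le\alpha_t\log\mathbb E_{Q_{t-1}}L_t\le\mathbb E_{Q_{t-1}}Z_{t-1}.$$
Hence $\mathbb E_{Q_T}Y\ge\mathbb E_P\psi$, which proves part 1.

For part 2, allow $Q_1,\dots,Q_T$ to be finite measures. Use the jointly convex divergences $D_t=\int f(dQ_t/dQ_{t-1})\,dQ_{t-1}$, and impose $D_t\le\delta$ and $Q_t[0,1]=1$ as constraints. The optimal value is convex in the right sides of these constraints. It is finite near the given right sides, as one sees by taking multiples of $P$.

A subgradient there supplies $\alpha_t\ge0$ and $\eta_t\in\mathbb R$ such that $v$ is the infimum, over sequences with finite $D_t$, of
$$\mathcal L=\int y\,dQ_T+\sum_t\alpha_t(D_t-\delta)+\sum_t\eta_t\big(Q_t[0,1]-1\big).$$
If some $\alpha_t=0$, the sequence that jumps from $P$ to the point mass at zero at time $t$ has $\mathcal L\le0$. Since $v>0$, all $\alpha_t$ are positive.

For positive multipliers, minimize $\mathcal L$ pointwise and backwards in time. Starting from $\varphi_T=y$, the minimizing densities are
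$$L_t=e^{-(\varphi_t+\eta_t)/\alpha_t},\qquad \varphi_{t-1}=\alpha_t(1-L_t).$$
The concave dual function $\mathbb E_P\varphi_0-\sum_t(\alpha_t\delta+\eta_t)$ is smooth and has an interior maximum at our multipliers. With the minimizing sequence held fixed, $\mathcal L$ is affine in the multipliers and touches the dual function from above at that point. Its slope therefore vanishes. So all constraints hold with equality, and the chain is optimal.

It remains to identify (2). Suppose $Z_t+\varphi_t$ is constant and $\mathbb E_{Q_t}Z_t=0$, as is true for $t=T$. Then $\log L_t-Z_t/\alpha_t$ is a constant. It equals $\delta$ because $\mathbb E_{Q_t}\log L_t=\delta$. Thus $Z_{t-1}=-\varphi_{t-1}$, and this function has mean zero under $Q_{t-1}$. Induction completes the proof. ∎

### B.2 Proof of Theorem 3.1

**The upper bound.** We may assume $N\ge1$, since otherwise we can decrease $\delta$ until $N=1$. Take $\omega=u/(2\sqrt\Lambda)$ in Lemma B.2. Then
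$$\tan\omega\le\tan(u/2)/\sqrt\Lambda\le\sin\theta/\sqrt\Lambda,$$
so $w\le\cot\omega$. Apply Lemma B.1 from $r_0=1/(2\sqrt\Lambda)$ to $N+r_0$.

**Progress in one period.** Let $D_{\rm KL}(P'\|P)\le\delta$ and $Q\ll P$. Put $\theta=\angle(P,Q)$ and $\Delta=\theta-\angle(P',Q)$. We claim that if $\theta/u$ exceeds a large universal constant, then
$$\Delta\le u+\frac{u^2}{6\theta}+\frac{Cu^3}{\theta^2}.\tag{5}$$

Write $\gamma=\cos\theta$, $g=\sqrt{dQ/dP}-\gamma$ and $z=\sqrt{dP'/dP}-1$. Then $g\ge-\gamma$, and under $P$,
$$\mathbb Eg=0,\qquad\mathbb Eg^2=\sin^2\theta,\qquad\mathbb Ez=-\tfrac12\mathbb Ez^2,\qquad\mathbb E[z^2h(z)]\le2u^2.$$
For any $\mu>0$, it follows that
$$\cos(\theta-\Delta)-\gamma\le2u^2\mu+\mathbb EJ(z),\qquad J(z):=gz-\tfrac\gamma2z^2-\mu z^2h(z).$$

Let $\mu\ge2$ and $\nu=2\mu+\gamma/3-1/\mu$. We show that $J\le g^2/(4\nu)$ pointwise. Fix the value of $g$, and let $z_*$ maximize $J$ on $[-1,\infty)$. It suffices to prove $\gamma/2+\mu h(z_*)\ge\nu$, which is clear if $z_*\ge0$.

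If $z_*<0$, then $0\le J(z_*)\le|z_*|-\mu z_*^2$, so $|z_*|\le1/\mu$. The maximum is thus interior, and $J'(z_*)=0$ gives
$$4\mu|z_*|(1-|z_*|)\le4\mu(1+z_*)|\log(1+z_*)|\le\gamma.$$
Hence $|z_*|\le\gamma/(4\mu)+\mu^{-2}$. By (4), $\mu h(z_*)\ge2\mu-\gamma/6-1/\mu$, as required.

Choose $\mu$ so that $\nu=\sin\theta/(2u)$. Then $\mu\ge\sin\theta/(5u)$, and
$$\cos(\theta-\Delta)-\cos\theta\le u\sin\theta-\tfrac13u^2\cos\theta+5u^3/\sin\theta.$$
We may assume $\Delta>0$. Since $\mathbb Ez^2\le2u^2$, the triangle inequality gives $\Delta\le\angle(P,P')\le Cu$. A Taylor expansion now yields
$$\Delta\le u+\big(\tfrac12\Delta^2-\tfrac13u^2\big)\cot\theta+Cu^3/\theta^2.$$
This first gives $\Delta\le u+Cu^2/\theta$. Substituting that bound back proves (5).

**The lower bound.** Along a chain ending at $Q$, put $N_t=\angle(Q_t,Q)/u$. Let $\epsilon(r)=1/(6r)+C/r^2$. By (5), $N_{t-1}-N_t\le1+\epsilon(N_{t-1})$ whenever $N_{t-1}\ge r_*$, for a large universal $r_*$. The function
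$$\Phi(r)=\int_{r_*}^{\max(r,r_*)}\big(1-\epsilon(s)\big)\,ds$$
is convex and nondecreasing. Since $(1-\epsilon)(1+\epsilon)\le1$, we have $\Phi(N_{t-1})-\Phi(N_t)\le1$ at every step. The chain therefore has at least $\Phi(N)\ge N-\frac16\log^+N-C$ steps.

**Sharpness.** Fix $N\ge1$ and let $\delta$ be small enough. In both examples, the angle divided by $u$ is $N+O(1)$.

For the upper bound, take $P=B_{u^2N^2/\Lambda}$ and $Q=B_{u^2N^2}$, with $\Lambda\ge N^4$. Since $D_{\rm KL}(B_{q'}\|B_q)\ge qf(q'/q)$, the sequence $\sqrt{G^t(u^2N^2/\Lambda)}/u$ is a schedule. It starts at $N/\sqrt\Lambda\le\Lambda^{-1/4}$. By Lemma B.1, it needs at least $N+\frac16\log N+\log^*\Lambda-C$ steps to reach $N$.

For the lower bound, take $P=B_{u^2N^2}$ and $Q=B_0$. As $\delta\to0$,
$$u^{-2}D_{\rm KL}\big(B_{u^2(r-\Delta)^2}\,\|\,B_{u^2r^2}\big)\to\Delta^2h(-\Delta/r).$$
For $r\ge2$ and $\Delta=1+1/(6r)$, this limit is below $2$ by (4). Each such step lowers $r-\frac16\log r$ by $1+O(r^{-2})$, and these errors are summable. Once $r<2$, two steps of length less than $1$ finish the chain. Its length is at most $N-\frac16\log N+C$. ∎

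### B.3 Proof of Corollary 3.2

Total variation distance is at most the Hellinger angle. Moving along the arc of Lemma B.2 therefore shows that $H_\tau(P)$ is 1-Lipschitz in $\tau$. By Theorem 3.1, every chain of $T$ steps ends within angle $u(T+\frac16\log T+C)$ of $P$. This gives the lower bound on $\rho_T(P)$.

For the upper bound, the infimum defining $H_\tau$ may be restricted to $dQ/dP\le1/p$. Indeed, replace $dQ/dP$ by its $P$-average on the set $\{0\}\cup\{dQ/dP>1/p\}$. That average is at most $1/p$. The replacement only moves mass to zero, and by Jensen's inequality it does not increase the angle.

Let $T'=T-\frac16\log T-\log^*(1/p)-C$. If $T'\ge0$, Theorem 3.1 gives $\rho_T(P)\le H_{uT'}(P)$. Otherwise use $\rho_T(P)\le H_0(P)$. The Lipschitz property completes the proof. ∎

### B.4 Proof of Theorem 3.4

The variance bound is trivial if $\rho_T(P)=0$, so take the chain of Lemma 2.3. Each $Z_t$ and $L_t$ decreases in $y$. Put
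$$b_t=\alpha_t\delta,\qquad\Lambda_t=L_t(0)>1,\qquad m_t=Z_t(0),\qquad s_t=\|Z_t^+\|_{L_2(Q_t)}.$$
Since $e^z-1\ge z$, we have $Z_{t-1}\ge Z_t+b_t$. Hence $Z_0\ge-1$ and $m_t\ge v$. Using $\mathbb E_PZ_0=0$ and then Pinsker's inequality,
$$\sum_tb_t\le\mathbb E_PY-v\le\min(1-v,\ Tu).\tag{6}$$

**Near conservation.** The recursion (2) gives the identity
$$Z_{t-1}^2=R(L_t)\,L_t\,(Z_t+b_t)^2,\tag{7}$$
and $Z_{t-1}$ has the same sign as $Z_t+b_t$. Integrate (7) against $Q_{t-1}$ over $\{L_t>1\}$. The factor $L_t$ changes the measure to $Q_t$, so
$$s_{t-1}\le\sqrt{R(\Lambda_t)}\,(s_t+b_t).\tag{8}$$

**Comparison with a two-point law.** Let $p_t=Q_t\{0\}=p_{t-1}\Lambda_t$. By data processing, $p_t\le G(p_{t-1})$. Choose any times $t_1<\dots<t_k$, and put $z_0=p$ and $z_j=z_{j-1}\Lambda_{t_j}$. Then $z_{j-1}\le p_{t_j-1}$. Since $G(q)/q$ is nonincreasing, it follows that $z_j\le G(z_{j-1})$. Thus $z_k\le G^k(p)$.

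So any $k$ of the numbers $\log\Lambda_t$ sum to at most the first $k$ of the numbers $\log(G^t(p)/G^{t-1}(p))$. This is weak majorization, which preserves inequalities between sums of an increasing convex function (the Tomić–Weyl inequality; see Marshall et al., 2011). Therefore
$$\prod_tR(\Lambda_t)\le K.$$
By (6), (8) and $s_T\le v$, we get $s_0\le\sqrt K$. Hence $\mathbb E_PZ_0^2\le1+K$.

**Small cumulative drift.** Monotonicity of $f(z)/(z-1)^2$ gives $(s_{t-1}/m_{t-1})^2f(\Lambda_t)\le\delta$. Since $f(\Lambda_t)\ge2(\sqrt{\Lambda_t}-1)^2$,
$$\frac{s_{t-1}}{m_{t-1}}\big(\sqrt{\Lambda_t}-1\big)\le u.\tag{9}$$
Let $j$ be the last $t$ with $s_{t-1}<Tu\,m_{t-1}$. If there is none, set $j=0$ and $b_0=0$. For $t>j$, (9) gives $\Lambda_t\le e^{2/T}$. By (7),
$$m_{t-1}=\sqrt{\Lambda_tR(\Lambda_t)}\,(m_t+b_t)\le\Lambda_t(m_t+b_t).$$
Together with (6), this yields $m_j+b_j\le e^2$.

If $j=0$, then $s_0\le m_0\le e^2$. Otherwise, (9) gives $s_{j-1}\le e^2(T+1)u\sqrt{R(\Lambda_j)}$. Continuing with (8) and (6), we find $s_0\le16\,Tu\sqrt K$. Combined with $s_0\le\sqrt K$, this proves $\mathbb E_PZ_0^2\le C\Sigma^2$.

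**Bounding $K$.** Write $q_t=G^t(p)$ and $\lambda_t=\log(q_t/q_{t-1})$. If there are steps with $q_{t-1}<\delta$, then $R(z)\le z$ bounds their total contribution by $G(\delta)/p\le3\delta/p$.

For the remaining steps, Lemma B.3 gives $q_t\le3q_{t-1}$ and $\lambda_t\le2u/\sqrt{q_{t-1}}\le\sqrt{6\delta/q_t}$. Hence
$$\sum\lambda_t^2\le\sqrt{6\delta}\int_\delta^\infty q^{-3/2}\,dq=2\sqrt6.$$
These steps contribute a factor of at most $e^{\sqrt6/6}<5/3$. ∎

### B.5 Proof of Theorem 3.5

In this proof, $c_1,C_1$ depend only on $(p,v_0)$ and may change from line to line. For a signed measure put $\|\mu\|=\sup_y|\mu[0,y]|$, and for a smooth function put $\|g\|_V=\sup|g|+\int_0^1|g'|$. Integration by parts gives $\|g\mu\|\le\|g\|_V\|\mu\|$. Let $d_0=\|P-\hat P\|$.

By Appendix B.4, the functions $Z_t$ of any law with floor $p$ are monotone and satisfy
$$-1\le Z_t\le m_0\le\sqrt{K/p}\le\sqrt5/p.\tag{10}$$
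Lemma 2.3 gives $\rho_T(P)-\rho_T(\hat P)\le\int\psi_P\,d(P-\hat P)\le C_1d_0$, and likewise with the laws exchanged. This proves the second claim. In the first claim, nonnegativity is Lemma 2.3. For the upper bound, (10) lets us assume $d_0\le c_1$, and hence $v:=\rho_T(\hat P)\ge v_0/2$.

**Size of the multipliers.** Let $\hat Q_t,L_t,Z_t,\alpha_t$ belong to $\hat P$. We have $\alpha_t\log\Lambda_t=m_t+b_t\ge v$, while Lemma B.3 gives $\log\Lambda_t\le2u/\sqrt p$. Also $\alpha_t^2\delta\le\mathbb E_{\hat Q_{t-1}}Z_{t-1}^2\le C_1$, because $f(z)\le(z-1)^2$. With (6), these bounds give
$$c_1\le u\alpha_t\le C_1,\qquad Tu\le C_1.\tag{11}$$
The function $\zeta_t=Z_t/(u\alpha_t)$ therefore has $\|\zeta_t\|_V\le C_1$. Its variance under $\hat Q_t$ is at least $pv^2/(u\alpha_t)^2\ge c_1$.

**A nearby chain from $P$.** Fix $t$. For $\beta\in[0,2]$, let $Q^\beta$ be the probability measure proportional to $e^{\beta u\zeta_t}Q$, and let $\ell_{\beta,Q}$ be its density with respect to $Q$. In particular, $\ell_{1,\hat Q_{t-1}}=L_t$. Since $\|e^{\beta u\zeta_t}-1\|_V\le C_1u$,
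$$\|\ell_{\beta,Q}-1\|_V\le C_1u,\qquad \Big\|\log\frac{\ell_{\beta,Q}}{\ell_{\beta',S}}\Big\|_\infty\le C_1u\big(|\beta-\beta'|+\|Q-S\|\big).\tag{12}$$
Writing $Q^\beta-S^{\beta'}=\ell_{\beta,Q}(Q-S)+(\ell_{\beta,Q}-\ell_{\beta',S})S$, we obtain
$$\|Q^\beta-S^{\beta'}\|\le(1+C_1u)\|Q-S\|+C_1u|\beta-\beta'|.\tag{13}$$

The cost of the tilt is
$$D_{\rm KL}(Q^\beta\|Q)=u^2\int_0^\beta b\,\mathrm{Var}_{Q^b}(\zeta_t)\,db.$$
At $Q=\hat Q_{t-1}$, it equals $\delta$ for $\beta=1$. Its derivative there is at least $c_1u^2$ on $[1/2,2]$, since all these tilts have densities with respect to $\hat Q_t$ that are bounded below. By (13), changing $Q$ by $d$ in $\|\cdot\|$ changes the cost by at most $C_1u^2d$.

Start from $Q_0=P$, and write $d_t=\|Q_t-\hat Q_t\|$. If $d_{t-1}\le c_1$, the intermediate value theorem gives a $\beta$ with $|\beta-1|\le C_1d_{t-1}$ such that $Q_t:=Q_{t-1}^\beta$ has cost exactly $\delta$. By (13), $d_t\le(1+C_1u)d_{t-1}$. By (11), for small enough $d_0$ the construction continues through time $T$, with $d_t\le C_1d_0$ throughout.

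**The duality gap.** Let $\ell_t=dQ_t/dQ_{t-1}$. Since $\mathbb E_{Q_{t-1}}[\ell_t\log\ell_t]=\delta$, the recursion (2) gives
$$\mathbb E_{Q_{t-1}}Z_{t-1}-\mathbb E_{Q_t}Z_t=\alpha_t\,\mathbb E_{Q_{t-1}}\big[L_tf(\ell_t/L_t)\big]\le C_1u\,d_0^2,$$
where the inequality uses (11) and (12). Summing over $t$ yields $\mathbb E_{Q_T}Y-\mathbb E_P\psi_{\hat P}\le C_1d_0^2$. Finally, $\rho_T(P)\le\mathbb E_{Q_T}Y$. ∎

### B.6 Proof of Theorem 4.1

The regret is at most $2\sup_\pi|n^{-1}\sum_i\hat\Gamma_i(\pi(X_i))-\mathcal V_{\delta,T}(\pi)|$. We treat each fold conditionally on its nuisance fits.

**The bias.** Write $v=\rho_T(P_{X,a})$, and let $\hat v,\hat\psi$ belong to $\hat P_{X,a}$. By unconfoundedness,
$$\mathbb E[\hat\Gamma(a)\mid X]-v=-\frac{\pi_0}{\hat\pi_0}\big(v-\mathbb E_{P_{X,a}}\hat\psi\big)+\Big(\frac{\pi_0}{\hat\pi_0}-1\Big)(v-\hat v).$$
Sum the absolute values over $a$, and apply Theorem 3.5 and the Cauchy–Schwarz inequality. The expected supremum of the bias over $\Pi$ is at most $C_2e_F(e_F+e_\pi)$.

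**The fluctuation.** We use Lemma D.2 of Wang et al. (2025). If $|g_i(a)|\le E_i$ for all $a$, and the $\sigma_i$ are independent random signs, then
$$\mathbb E_\sigma\sup_{\pi\in\Pi}\Big|\sum_i\sigma_ig_i(\pi(x_i))\Big|\le C\big(1+\kappa(\Pi)\big)\Big(\sum_iE_i^2\Big)^{1/2}.$$
Take $g_i=\hat\Gamma_i$ and $E_i=1+|\hat\psi_{i,A_i}(Y_i)-\hat v_{i,A_i}|/\hat\pi_0(A_i\mid X_i)$. Theorem 3.4 applied to $\hat P_{X,a}$, together with (10), gives
$$\mathbb E_{P_{X,a}}(\hat\psi-\hat v)^2\le C\Sigma^2+C_2\|\hat F_{X,a}-F_{X,a}\|_\infty.$$
Moreover, $\pi_0/\hat\pi_0^2\le1/\varepsilon+|\hat\pi_0-\pi_0|/\varepsilon^2$ and $\Sigma^2\le1+5/p$. Hence
$$\mathbb EE_i^2\le CM\Sigma^2/\varepsilon+C_2(e_F+e_\pi).$$
Symmetrization and Jensen's inequality complete the proof. ∎

### B.7 Proof of Theorem 4.2

**One cell.** Consider $m\ge1$ observations from a law $P$. Let $\bar P$ and $\tilde P$ have distribution functions $\bar F=\max(F,\bar p)$ and $\max(\hat F,\bar p)$. Let $\bar\Sigma$ be the constant (3) for floor $\bar p$. For $1\le j\le\log_2(2/\bar p)$, put
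$$I_j=\{y:2^{-j}<\bar F(y)\le2^{1-j}\},\qquad D_j=\sup_{I_j}|\hat F-F|,$$
with $D_j=0$ if $I_j$ is empty. Then $\mathbb ED_j^2\le C2^{-j}/m$. For $j=1$, this follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For $j\ge2$, apply Doob's inequality on $[0,2^{1-j}]$ to the martingale $(U_m(s)-s)/(1-s)$, where $U_m$ is the uniform empirical distribution function.

Every score $\psi$ is nondecreasing and satisfies $\psi(y)\le y$. Let $\Delta_j=\int_{I_j}\psi'$. We have
$$1-\psi(Y)\ge\sum_j\int_{I_j}\mathbb 1\{Y\le y\}\psi'(y)\,dy.$$
Square this inequality, drop the cross terms between blocks, and take expectations under $\bar P$. The result is $\sum_j2^{-j}\Delta_j^2\le\mathbb E_{\bar P}(1-\psi)^2$. Therefore
$$\Big|\int\psi\,d(\tilde P-\bar P)\Big|\le\sum_jD_j\Delta_j\le\Big(\sum_j2^jD_j^2\Big)^{1/2}\|1-\psi\|_{L_2(\bar P)}.$$

Let $P_s=(1-s)\bar P+s\tilde P$. By Lemma 2.3, $s\mapsto\rho_T(P_s)$ is convex, with subgradient $\int\psi_{P_s}\,d(\tilde P-\bar P)$ at every $s\in[0,1]$. Since $P_s\ge(1-s)\bar P$, Theorem 3.4 gives $\|1-\psi_{P_s}\|_{L_2(\bar P)}\le C\bar\Sigma(1-s)^{-1/2}$. Integrating over $s$,
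$$\mathbb E\big(\rho_T(\tilde P)-\rho_T(\bar P)\big)^2\le\frac{C\bar\Sigma^2\log(2/\bar p)}{m+1}.$$
This also holds trivially for $m=0$.

**All cells.** The count in cell $(x,a)$ satisfies $\mathbb E(m+1)^{-1}\le1/(n\varepsilon\,\mathbb P(X=x))$. Bound the largest error over actions by the root of the sum of squares, and average over $x$. Estimating the law of $X$ adds at most $C\sqrt{|\mathcal X|/n}$. The expected regret for the laws $\bar P_{x,a}$ is thus at most
$$C\bar\Sigma\sqrt{M|\mathcal X|\log(2/\bar p)/(n\varepsilon)}.$$
For $\bar p=p$, we have $\bar P=P$, and this is the first claim.

**Raising the floor.** For $\bar p=\delta>p$, we have $\bar\Sigma^2\le6$ and $d\bar P/dP\le\delta/p$. The total variation distance between $P$ and $\bar P$ is at most $\delta$, so $\angle(P,\bar P)\le\pi u$. By Theorem 3.1, $\bar P$ is reachable from $P$ in $k\le\log^*(\delta/p)+C$ steps. Hence
$$\rho_T(P)-ku\le\rho_{T+k}(P)\le\rho_T(\bar P)=\mathbb E_{\bar P}\psi_{\bar P}\le\mathbb E_P\psi_{\bar P}\le\rho_T(P).$$
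The first inequality is Pinsker's, and the penultimate one uses monotonicity of the score. The regret therefore increases by at most $ku$. ∎

### B.8 Proof of Theorem 4.3

For $q\le1/4$, Lemma B.3 gives $G^T(q)\le0.49$. All instances below thus have values at least $1/2$, provided $n$ is large in part (a).

**Proof of (a).** Let $q>0$ and $q'=G(q)<1$, and let $o=q'(1-q)/(q(1-q'))$ be their odds ratio. Implicit differentiation gives $G'(q)=(q'-q)/(q(1-q)\log o)$, so
$$q(1-q)G'(q)^2=q'(1-q')R(o).$$
Define $S(q)^2=q(1-q)(G^T)'(q)^2$. Multiply the identity along the orbit of $q$, and use $o\ge q'/q$. This gives $S(p)^2\ge\frac12G^T(p)K$ and $S(1/4)^2\ge1/8$. The condition on $T$ ensures $T\ge2k(p)$, so Lemma B.3 gives $G^T(p)\ge cT^2\delta$. We can thus choose $q\in\{p,1/4\}$ with $S(q)\ge c\Sigma$.

Let $X$ be uniform on $D=\mathrm{Ndim}(\Pi)$ shattered points. At $x_j$, give action $a_j$ propensity $\varepsilon$, and share the remainder equally. For $\sigma\in\{\pm1\}^D$, let $a_j$ have reward law $B_{q+(1+\sigma_j)\Delta}$, and let every other action have law $B_{q+\Delta}$, where
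$$\Delta=\tfrac14\sqrt{q(1-q)D/(n\varepsilon)}.$$
The class $\Pi$ contains a pointwise optimal policy. A wrong decision on whether to play $a_j$ costs $(1+o(1))(G^T)'(q)\Delta/D$.

Flipping $\sigma_j$ changes the law of the sample by KL divergence at most $4n\varepsilon\Delta^2/(Dq(1-q))=1/4$. By Pinsker's inequality, each decision is wrong with probability at least $1/4$ under a uniform $\sigma$. Summing over $j$,
$$\mathfrak M_n\ge\frac{1+o(1)}{16}\,S(q)\sqrt{D/(n\varepsilon)}.$$

**Proof of (b).** Put $p'=1/(4n)$, $j=k(p')$ and $l=\min\{T,k(p)-1\}-j$. By Lemma B.3, $j\le\log^*n+C$. If $l\le0$, the claimed bound is zero for a large enough $C$. So assume $l>0$, which implies $p<p'$.

Since $\Theta_{j+l}(p)<1\le\Theta_j(p')$, monotonicity and Lemma B.3 give
$$\Theta_T(p)\le\Theta_{T-l}(p')\le\Theta_T(p')-\tfrac34l,\qquad\Theta_T(p')\ge\tfrac34(T-j).$$
Both angles $u\Theta_T$ are at most $\pi/4$. The identity $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ then yields
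$$G^T(p')-G^T(p)\ge c\,\delta\,l\,(T-j).$$

Concentrate $X$ at a point where two policies in $\Pi$ take different actions, and use uniform propensities. Give one of these two actions law $B_p$, and give every other action law $B_{p'}$. The two choices produce samples within total variation distance $np'=1/4$. Under one of them, the learner misses the best action with probability at least $3/8$. Substituting the bounds on $j$ and $k(p)$ proves the claim. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma B.1

The first two claims follow from $2\le h(z)\le2+2z/3$ for $z\ge0$. The farthest point reachable in one step increases with the starting point, so always taking the longest step is optimal.

While $r<1$, use the variable $y=2/r^2$. The constraint becomes
$$\log(y_{t-1}/y_t)-1+y_t/y_{t-1}\le y_t.$$
If $y_{t-1}\ge e$, then $y_t=\log y_{t-1}$ is allowed. Once $y<e$, one more step reaches $r\ge1$.

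Conversely, the constraint forces $y_{t-1}\le y_te^{1+y_t}\le e^{2y_t}$. Hence $\bar y_t=4\max(y_t,1)$ satisfies $\bar y_{t-1}\le e^{\bar y_t}$, and $\log^*\bar y_t$ falls by at most one per step. Reaching $r\ge1$ therefore takes $\log^*(1/r_0)+O(1)$ steps, and lands in $[1,2]$.

For $r\ge1$, (4) shows that the longest step is $1-1/(6r)+O(r^{-2})$. It raises $r+\frac16\log r$ by $1+O(r^{-2})$. These errors have a bounded sum because each step is at least $3/4$. ∎

### C.2 Proof of Lemma B.2

Under $P$, the function $w$ has mean zero and second moment one. Also $g_\phi=\cos\phi+w\sin\phi$ is positive for $\phi<\theta$, and $g_\theta=\sqrt{dQ/dP}$. This gives the first assertions.

For $\phi<\phi'$, the ratio $g_{\phi'}/g_\phi$ increases with $w$. Hence
$$z:=\frac{g_{\phi'}}{g_\phi}-1\le\frac{\sin(\omega+\phi')}{\sin(\omega+\phi)}-1\le\frac{\phi'-\phi}{\omega+\phi}.$$
Moreover, $\mathbb E_{P_\phi}z^2=2-2\cos(\phi'-\phi)\le(\phi'-\phi)^2$. Since $h$ is increasing,
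$$D_{\rm KL}(P_{\phi'}\|P_\phi)\le(\phi'-\phi)^2\,h\Big(\frac{\phi'-\phi}{\omega+\phi}\Big).$$
Along the given schedule, the right side is at most $2u^2=\delta$. ∎

### C.3 Proof of Lemma B.3

Joint convexity of KL divergence makes $G$ concave. It attains its maximum at $q=1$, so it is nondecreasing. Clearly $G(0)=0$. Chains from $B_q$ stay on $\{0,1\}$, which gives $\rho_T(B_q)=1-G^T(q)$.

Let $q>0$. Since $D_{\rm KL}(B_{q'}\|B_q)\ge qf(q'/q)$, the sequence $\sqrt{G^t(q)}/u$ is a schedule. Its steps are therefore at most $1$. At time $k(q)$ it is at least $(\sin u)/u\ge1/2$, from which a schedule can reach $1$ in one step. Lemma B.1 gives $k(q)\ge\log^*(\delta/q)-C$.

Conversely, for $q<1$ apply Lemma B.2 with $P=B_q$, $Q=B_1$ and $\omega=\arcsin\sqrt q$. Here $w\le\cot\omega$ and $P_\phi=B_{\sin^2(\omega+\phi)}$. Thus $\Theta_t(q)\ge\min\{r_t,\pi/(2u)\}$ for every schedule starting at $\Theta_0(q)$. Since $\Theta_0(q)\ge\sqrt q/u$, Lemma B.1 gives the upper bound on $k(q)$. Restarting the same argument at $G^t(q)$ gives the increment $3/4$. ∎
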